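# Sharp Rates for Multilabel Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raman, Subedi and Tewari showed that, for two families of losses, a class of rankers is learnable exactly when certain binary threshold classes are. They left tight sample complexity and regret bounds open. We determine both up to absolute constants, in the worst case over classes whose threshold classes have a given VC or Littlestone dimension. Our theorem covers a loss family for every set of rank cutoffs, with the two known families as special cases. We also find the sharp rates for precision, the sum loss, DCG, the pairwise rank loss, AUC, average precision and reciprocal rank.

## 1 Introduction

In *multilabel ranking*, a learner sees an instance, orders $K$ labels, and is scored against a vector of relevance scores. The label set can be very large, while the score often depends on only a few leading positions. It therefore matters how the cost of learning grows with $K$ and with the positions that are scored.

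Raman, Subedi and Tewari (2023a) settled which ranking classes $\mathcal H$ are learnable for two loss families, built around the sum loss@$p$ and the precision loss@$p$. Their criterion is that the relevant binary classes $\mathcal H_i^j$, which record whether label $i$ is in the top $j$, have finite VC dimension (batch) or Littlestone dimension (online). If these dimensions are at most $d$, their reduction learns a $[0,1]$-valued loss in the first family from about $B^2K^3p^4d/(a^2\epsilon^4)$ samples. Here $B$ is the largest relevance score and $a$ is the smallest nonzero loss. Their online reduction gives regret of order $T^{2/3}$. They ask for tighter bounds for specific losses.

Later work introduced dimensions for more general problems: set-valued feedback and bounded losses online (Raman et al., 2023b,c), and cost-sensitive and forgiving 0-1 losses in the batch setting (Bressan et al., 2025; Trauger et al., 2025). These results do not determine the rates in terms of $K$, $p$ and $d$. The closest quantitative tool is the closure bound of Dudley (1978) and Ghazi et al. (2021): a Boolean combination of $m$ classes of dimension $d$ has dimension $O(dm\ln m)$. The logarithm is needed for unions of VC classes (Eisenstat and Angluin, 2007). For the two ranking families, this tool bounds the effective dimension by $O(dKp\ln K)$ and $O(dK\ln K)$. It gives no lower bound for ranking, and it does not distinguish between losses in a family.

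This paper finds the optimal rates. We show that the sample complexity and the regret for a $[0,1]$-valued loss are of order
$$\frac{\kappa d+\ln(1/\delta)}{\epsilon^2}\qquad\text{and}\qquad \min\{T,\sqrt{\kappa dT}\},$$
for an explicit $\kappa$. The upper bounds hold for every class. The lower bounds hold for every $d\ge1$ and against every learner, on a suitable class.

- For the hardest loss in the sum family, $\kappa\asymp K(p\ln p+\ln K)$. For the hardest loss in the precision family, $\kappa\asymp K\ln K$. Neither rate involves $a$ or $B$. In particular, the closure bound is not sharp for the sum family.
- Both statements are cases of one theorem, which gives the learnability criterion and the sharp rate for an arbitrary set of cutoffs.
- We compute $\kappa$ for the individual losses catalogued by Raman et al. (2023a), except for DCG truncated strictly between $K/2$ and $K$. Losses with the same learnable classes can have very different costs. For example, $\kappa\asymp1$ for the pairwise rank loss, whereas $\kappa\asymp K$ for AUC.

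Two tools serve both the batch and the online setting. The first is a closure bound for rules that read only some of their inputs. The second is a code, made of lines in a finite plane, that stores order $dm\ln m$ bits while using each of $m$ labels at most $d$ times.

## 2 Preliminaries and Notation

Let $\mathcal X$ be the instance space, let $K\ge2$ and $B\ge1$, and let $\mathcal Y=\{0,\dots,B\}^K$. A ranking $\pi\in\mathcal S_K$ puts label $i$ in position $\pi_i$, and $y^i$ is the relevance of label $i$. Put
$$\mathrm{Top}_j(\pi)=\{i:\pi_i\le j\},\qquad N_j(\pi,y)=\sum_{i\in \mathrm{Top}_j(\pi)}y^i .$$
We write $e_i$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. A loss is a function $\ell:\mathcal S_K\times\mathcal Y\to\mathbb R_{\ge0}$, and $M>0$ always denotes its maximum. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. We make the usual measurability assumptions.

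**Threshold Classes.** For $\mathcal H\subset\mathcal S_K^{\mathcal X}$, let $h_i^j(x)=\mathbb 1\{i\in\mathrm{Top}_j(h(x))\}$ and $\mathcal H_i^j=\{h_i^j:h\in\mathcal H\}$. A *cutoff set* is a nonempty $J\subset[K-1]$. Let $\mathrm{VC}_J(\mathcal H)$ and $\mathrm{Ldim}_J(\mathcal H)$ be the largest VC and Littlestone dimensions of $\mathcal H_i^j$ over $i\in[K]$ and $j\in J$.

Call $\mathcal H$ *$d$-sparse on $J$* if, for each $i\in[K]$ and $j\in J$, there is a fixed function from which every $h_i^j$ differs on at most $d$ instances. Predicting that function and memorizing the exceptions makes at most $d$ mistakes. Such a class therefore has $\mathrm{VC}_J(\mathcal H)\le\mathrm{Ldim}_J(\mathcal H)\le d$.

**Batch and Online Learnability.** Learners may be randomized and improper.

**Definition 1 (Sample Complexity).** $n^\star(\epsilon,\delta)$ is the least $n$ for which some learner, given $n$ iid examples from any distribution on $\mathcal X\times\mathcal Y$, outputs $\hat h$ satisfying
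$$\mathbb E\,\ell(\hat h(x),y)\le\inf_{h\in\mathcal H}\mathbb E\,\ell(h(x),y)+\epsilon$$
with probability at least $1-\delta$. The class is *agnostic PAC learnable* if $n^\star$ is always finite.

**Definition 2 (Minimax Regret).** In each of $T$ rounds, an adaptive adversary chooses $(x_t,y_t)$. The learner sees $x_t$, predicts $\hat\pi_t$, and then sees $y_t$. $R_T$ is the minimax value of
$$\mathbb E\Big[\sum_t\ell(\hat\pi_t,y_t)-\inf_{h\in\mathcal H}\sum_t\ell(h(x_t),y_t)\Big].$$
The class is *agnostic online learnable* if $R_T\le o(T)$.

**Rademacher Complexities.** For a family $F=(F_h)_{h\in\mathcal H}$ of bounded functions on $\mathcal X\times\mathcal Y$ and independent uniform signs $\xi_t$, let
$$\mathfrak R_n(F)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{h}\sum_{t=1}^n\xi_tF_h(z_t).$$
The sequential version $\mathfrak R_n^{\rm seq}$ lets $z_t$ depend on $\xi_1,\dots,\xi_{t-1}$. Both are subadditive and positively homogeneous in $F$, hence convex. Neither changes if $F$ is negated or a function independent of $h$ is added. We use three known facts, writing $\ell\circ\mathcal H$ for the family $(x,y)\mapsto\ell(h(x),y)$.

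- **(F1)** If $F$ is $\{0,1\}$-valued, then $\mathfrak R_n(F)\lesssim\sqrt{n\,\mathrm{VC}(F)}$ (Dudley, 1978) and $\mathfrak R^{\rm seq}_n(F)\lesssim\sqrt{n\,\mathrm{Ldim}(F)}$ (Alon et al., 2021).
- **(F2)** With probability at least $1-\delta$, empirical risk minimization (ERM) has excess risk $\lesssim\mathfrak R_n(\ell\circ\mathcal H)/n+M\sqrt{\ln(2/\delta)/n}$ (Bartlett and Mendelson, 2002).
- **(F3)** $R_T\le2\mathfrak R^{\rm seq}_T(\ell\circ\mathcal H)$ (Rakhlin et al., 2015). Appendix C recalls the proof, which needs no topological assumption here.

## 3 Ranking Loss Families

Fix a cutoff set $J=\{j_1<\dots<j_k\}$. Write $\pi\sim_J\pi'$ if $\mathrm{Top}_j(\pi)=\mathrm{Top}_j(\pi')$ for all $j\in J$. A *$J$-loss* is a loss that depends on $\pi$ only through its $\sim_J$ class. The basic example is
$$\ell^J=\sum_{j\in J}\ell^{@j}_{\rm prec},\qquad \ell^{@j}_{\rm prec}(\pi,y)=\max_{\pi'}N_j(\pi',y)-N_j(\pi,y).$$
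Let $\mathcal L_J$ be the set of $J$-losses that vanish exactly where $\ell^J$ does.

The precision family of Raman et al. (2023a) is $\mathcal L_{\{p\}}$. Their sum loss@$p$ equals $\ell^{[p]}$, so their sum family is $\mathcal L_{[p]}$. (The sum families for $p=K$ and $p=K-1$ coincide.) Other choices of $J$ describe scores that combine several cutoffs, such as precision at 1, 10 and 100.

Put $j_0=0$ and $j_{k+1}=K$. Our rates are governed by
$$\kappa_J=K\sum_{t=1}^k\ln(2kg_t),\qquad g_t=\max\{j_t-j_{t-1},\ j_{t+1}-j_t\}.$$
Substitution gives
$$\kappa_{\{p\}}\asymp K\ln K,\qquad \kappa_{[p]}\asymp K(p\ln p+\ln K).$$

Two observations will be used repeatedly.

- **Zero set.** If $y$ is the indicator of a set $S$, then $\ell^J(\pi,y)=0$ iff each $\mathrm{Top}_j(\pi)$, $j\in J$, contains $S$ or is contained in $S$.
- **Reversal.** Replacing $\pi_i$ by $K+1-\pi_i$ and $y$ by $B\mathbf 1-y$ turns $\ell^{@j}_{\rm prec}$ into $\ell^{@(K-j)}_{\rm prec}$. It also turns the threshold classes at $j$ into the complements of those at $K-j$.

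Table 1 lists the individual losses we treat. Their definitions are in Appendix A. We write
$$\psi(s)=(K/s)\ln(eK/s).$$

**Table 1: Rates of popular ranking losses.** The last three rows have $B=1$.

| Loss | Cutoffs $J$ | $\kappa$ |
|---|---|---|
| Precision@$p$, $p<K$ | $\{p\}$ | $\psi(\min\{p,K-p\})$ |
| Sum loss@$p$, $p<K$ | $[p]$ | $\psi(p)$ |
| DCG@$p$, $p\le K/2$ | $[p]$ | $\psi(p)$ |
| DCG | $[K-1]$ | $1$ |
| Pairwise rank loss | $[K-1]$ | $1$ |
| AUC | $[K-1]$ | $K$ |
| Average precision | $[K-1]$ | $K$ |
| Reciprocal rank | $[K-1]$ | $K\ln K$ |

Raman et al. (2023a) place reciprocal rank in $\mathcal L_{\{1\}}$. For $K\ge3$, however, its value is not determined by the top label. Theorems 4.2 and 5.2 show that all cutoffs are needed to learn it.

## 4 Batch Multilabel Ranking

We state one theorem for loss families and one for individual losses. The bounds are for integers $d\ge1$, $0<\epsilon\le M/32$ and $0<\delta\le1/16$.

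**Theorem 4.1.** *Let $J$ be a cutoff set.*

*(a) For every $J$-loss and every $\mathcal H$ with $\mathrm{VC}_J(\mathcal H)\le d$, ERM achieves*
$$n^\star(\epsilon,\delta)\lesssim M^2\,\frac{\kappa_Jd+\ln(1/\delta)}{\epsilon^2}.$$

*(b) There are a loss $\ell\in\mathcal L_J$ and a class $\mathcal H$ on a finite instance space, with $\mathrm{VC}_J(\mathcal H)\le d$, such that*
$$n^\star(\epsilon,\delta)\gtrsim M^2\,\frac{\kappa_Jd+\ln(1/\delta)}{\epsilon^2}.$$

*(c) For every $\ell\in\mathcal L_J$, a class $\mathcal H$ is agnostic PAC learnable iff $\mathrm{VC}_J(\mathcal H)<\infty$.*

**Theorem 4.2.** *For each row $(\ell,J,\kappa)$ of Table 1, a class $\mathcal H$ is agnostic PAC learnable iff $\mathrm{VC}_J(\mathcal H)<\infty$. Moreover,*
$$\sup_{(\mathcal X,\mathcal H):\,\mathrm{VC}_J(\mathcal H)\le d}n^\star(\epsilon,\delta)\asymp M^2\,\frac{\kappa d+\ln(1/\delta)}{\epsilon^2},$$
*and ERM attains this rate.*

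The proof of Theorem 4.1 has three stages. Lemmas 4.3 and 4.4 bound the Rademacher complexity. Lemmas 4.5–4.7 construct hard problems. Lemma 4.8 gives necessity in (c). Theorem 4.2 uses the same tools, and its loss-by-loss calculations are in Appendix A.

A *query rule* consists of a list of pairs $(i_a,p_a)\in[K]\times J$, $a\in[m]$, with repeats allowed, and weights $\theta_a\in(0,1]$. On input $(x,y)$, it goes through the list in order. At step $a$ it decides, from $(x,y)$ and the bits read so far, whether to read $h_{i_a}^{p_a}(x)$. It then outputs a value $F_h(x,y)\in[0,1]$ determined by $(x,y)$ and the bits read. We require that the bits read have total weight at most $1$, for all $h,x,y$.

**Lemma 4.3.** *If $\mathrm{VC}_J(\mathcal H)\le d$, every query rule satisfies $\mathfrak R_n(F)\lesssim\sqrt{nd\sum_a\ln(2/\theta_a)}$.*

*Proof.* Since $F=\int_0^1\mathbb 1\{F>\tau\}\,d\tau$, convexity lets us assume that $F$ is binary. Put $\eta_a=\theta_a/2$, and suppose that $F$ shatters $N$ points.

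We guess at random all the bits that the rule reads on these points. At step $a$, the earlier guesses determine which points request entry $a$. Choose uniformly among the patterns of $\mathcal H_{i_a}^{p_a}$ on those points. If there are $n_a$ such points, Sauer's lemma bounds the number of patterns by
$$\sum_{s\le d}\binom{n_a}{s}\le\eta_a^{-d}(1+\eta_a)^{n_a}.$$
Along the true transcript of any $h\in\mathcal H$, we have $\sum_a\theta_an_a\le N$. That transcript is therefore guessed with probability at least
$$\prod_a\eta_a^d(1+\eta_a)^{-n_a}\ \ge\ e^{-N/2}\prod_a\eta_a^d.\tag{1}$$
The $2^N$ output patterns come from distinct transcripts, so $2^Ne^{-N/2}\prod_a\eta_a^d\le1$. This gives $N\le6d\sum_a\ln(2/\theta_a)$, and (F1) finishes the proof. ∎

Once two nested top sets are known, a cutoff between them concerns only the labels in their difference. The next lemma orders the cutoffs to exploit this.

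**Lemma 4.4.** *For every $J$-loss, $\ell(h(x),y)/M$ is computed by a query rule with $\sum_a\ln(2/\theta_a)\le2\kappa_J$.*

*Proof.* Process the cutoffs in nonincreasing order of $g_t$, listing the $K$ pairs $(i,j_t)$ for each. Regard $j_0$ and $j_{k+1}$ as processed from the start.

When $j_t$ is reached, let $j_r<j_t<j_s$ be the nearest processed cutoffs. Their top sets are known. To find $\mathrm{Top}_{j_t}(h(x))$, read $h_i^{j_t}(x)$ only for the $j_s-j_r$ labels in their difference.

Each gap between consecutive cutoffs from $j_r$ to $j_s$ has an unprocessed endpoint $j_u$. Its length is thus at most $g_u\le g_t$. Hence at most $(k+1)g_t$ bits are read for this cutoff.

Give each pair $(i,j_t)$ the weight $1/(k(k+1)g_t)$. The total weight read is at most $1$, and $\ln(2k(k+1)g_t)\le2\ln(2kg_t)$. The top sets found determine the loss. ∎

For the lower bound, shattering the loss class is not enough, because an improper learner might find one ranking that does well on both of two competing relevance vectors. Condition (W1) below excludes this.

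**Definition 3 (Witness).** A *witness of size $D$* for $(\mathcal H,\ell)$ is a list of triples $(x_a,y_a^+,y_a^-)$, $a\in[D]$, with the following property. For every $\sigma\in\{\pm1\}^D$, some $h_\sigma\in\mathcal H$ satisfies, for all $a$:

- **(W1)** $h_\sigma(x_a)$ minimizes $\ell(\cdot,y_a^+)+\ell(\cdot,y_a^-)$ over all of $\mathcal S_K$;
- **(W2)** $\ell(h_\sigma(x_a),y_a^{-\sigma_a})-\ell(h_\sigma(x_a),y_a^{\sigma_a})\ge M/2$.

The instances $x_a$ need not be distinct.

**Lemma 4.5.** *A witness of size $D\ge1$ implies $n^\star(\epsilon,\delta)\gtrsim M^2(D+\ln(1/\delta))/\epsilon^2$.*

*Proof.* We use the method of Assouad (1983). Rescale so that $M=1$, and write
$$\ell(\pi,y_a^\pm)=s_a(\pi)\mp\Delta_a(\pi),\qquad|\Delta_a|\le\tfrac12.\tag{2}$$
Then $h_\sigma(x_a)$ minimizes $s_a$, and $\sigma_a\Delta_a(h_\sigma(x_a))\ge1/4$.

Let $\beta=16\epsilon\le1/2$. Under $\mathcal D_\sigma$, draw $a$ uniformly, and output $(x_a,y_a^{\sigma_a})$ with probability $(1+\beta)/2$ and $(x_a,y_a^{-\sigma_a})$ otherwise. The excess risk of $\hat h$ is at least $\beta(\frac14-Z)$, where
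$$Z=\frac1D\sum_a\sigma_a\Delta_a(\hat h(x_a)).$$
A successful learner has $Z\ge3/16$ with probability at least $1-\delta$. Since $Z\ge-1/2$ always, this gives $\mathbb EZ\ge1/8$.

Flipping one coordinate of $\sigma$ changes the law of $n$ examples by KL divergence at most
$$\frac{n\beta}{D}\ln\frac{1+\beta}{1-\beta}\le\frac{3n\beta^2}D.$$
For uniform $\sigma$, Pinsker's inequality then gives $\mathbb EZ\le\beta\sqrt{n/D}$. Hence $n\ge D/(64\beta^2)$.

Now use only the first triple. The sign of $\Delta_1(\hat h(x_1))$ identifies $\sigma_1$ with error probability at most $\delta$. By the Bretagnolle–Huber inequality, $2\delta\ge\frac12e^{-3n\beta^2}$. Thus also $n\gtrsim\ln(1/\delta)/\beta^2$. ∎

The logarithms in our rates come from the following code. Call a map *admissible* if it takes each value at most $d$ times.

**Lemma 4.6.** *For every integer $m\ge2$, there are an even $m'\le m$, a set $U$ of size $dm'/2$, an integer $r$, and functions $c_{u,b}:[m']\to\{\pm1\}$ for $(u,b)\in U\times[r]$, such that:*

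1. *each $c_{u,b}$ sums to zero;*
2. *$|U|r\ge dm\log_2(m)/32$;*
3. *for every $\sigma\in\{\pm1\}^{U\times[r]}$, some admissible $f:U\to[m']$ has $c_{u,b}(f(u))=\sigma_{u,b}$ for all $u,b$.*

*Proof.* If $m\le3$, take $m'=2$, $r=1$ and $c_{u,1}(a)=(-1)^a$.

Otherwise, let $q=2^r$ be the largest power of two with $q^2\le m$. Put $m'=q^2$, identify $[m']$ with $\mathbb F_q^2$, and fix a bijection from $\mathbb F_q$ to $\{\pm1\}^r$. Let $U=\mathbb F_q\times[dq/2]$. If $u$ has first coordinate $\lambda$, let $c_{u,b}(v,w)$ be the $b$th sign of $w-\lambda v$. Property 1 is immediate. Property 2 follows from $q^2>m/4$ and $q^4>m$.

Given $\sigma$, the permitted values of $f(u)$ form a line of slope $\lambda$. A subset of $U$ involving $s$ slopes has at most $sdq/2$ elements. Two lines of different slopes meet in one point, so its lines cover at least $sq-\binom s2\ge sq/2$ points. Hall's theorem, applied with $d$ copies of each point, gives an admissible $f$. ∎

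**Lemma 4.7.** *There are a loss $\ell\in\mathcal L_J$ and a class on a finite instance space that is $d$-sparse on $J$ and has a witness of size $\gtrsim\kappa_Jd$.*

*Proof.* We have $\kappa_J=K\sum_t\ln(2g_t)+Kk\ln k$. We give one construction for each term and use the larger. The second is needed only when $k\ge4$. Both have $M=1$.

**The gap term.** Let $\ell=\mathbb 1\{\ell^J>0\}$. Fix $t$ and suppose that $g_t=j_{t+1}-j_t$. (Otherwise, reverse the problem, carry out the construction, and reverse back.) Apply Lemma 4.6 with $m=g_t+1\le K$, and choose $\lfloor K/m\rfloor$ disjoint pools of $m$ labels. For each pool $P$, identify $[m']$ with a subset of $P$, and fix a set $A$ of $j_t-1$ labels outside $P$.

The instances are the triples $(t,P,u)$ with $u\in U$. A hypothesis is any choice of one admissible map $f$ for each pair $(t,P)$. On $(t,P,u)$, it puts $A$ in the first $j_t-1$ positions and $P$ in positions $j_t,\dots,j_{t+1}$, with $f(u)$ in position $j_t$. Labels outside $P$ have fixed positions.

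On this instance, $j_t$ is the only cutoff whose top set depends on the hypothesis. So $h_i^{j_t}$ varies only on the instances $(t,P,u)$ with $i\in P$, where it equals $\mathbb 1\{f(u)=i\}$. The class is therefore $d$-sparse on $J$.

For each instance and each $b\in[r]$, let $y^\pm$ be the indicator of $A\cup\{a:c_{u,b}(a)=\pm1\}$. Each support has at least $j_t$ elements, so zero loss forces $\mathrm{Top}_{j_t}$ to lie inside it. The two supports share only $j_t-1$ elements. Every ranking therefore has total loss at least $1$ on the pair.

By the description of the zero set, the hypothesis has zero loss on the vector with sign $c_{u,b}(f(u))$. Its loss on the other is then $1$. With Property 3, this proves (W1) and (W2). The witness has size at least $\frac{dK}{64}\sum_t\log_2(g_t+1)$.

**The term $Kk\ln k$.** Apply Lemma 4.6 with $m=\lfloor k/2\rfloor$, so that $2m'<K$. For $a\in[m']$, put $p_a=j_{2a-1}$. The position pairs $\{p_a,p_a+1\}$ are disjoint. Let
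$$V(\pi,y)=\sum_{a=1}^{m'}N_{p_a}(\pi,y),\qquad\tau=(m')^2/2.$$
For binary $y$ with exactly $m'$ ones, define
$$\ell(\pi,y)=\begin{cases}0&\text{if }\ell^J(\pi,y)=0,\\ 1&\text{if }\ell^J(\pi,\mathbf 1-y)=0,\\ 1/4&\text{if neither holds and }V(\pi,y)>\tau,\\ 3/4&\text{otherwise,}\end{cases}$$
and set $\ell(\pi,\mathbf 1-y)=1-\ell(\pi,y)$. The first two cases are exclusive, since a nonempty proper subset of $[K]$ cannot be nested with both the support of $y$ and its complement. On all remaining vectors, put $\ell=\mathbb 1\{\ell^J>0\}$. Then $\ell\in\mathcal L_J$.

For $v\in\{0,2,\dots,2\lfloor K/2\rfloor-2\}$, let $\pi^v$ put label $v+s \pmod K$ in position $s$. The instances are the pairs $(v,u)$ with $u\in U$. A hypothesis is any choice of admissible maps $f_v$. On $(v,u)$, it outputs $\pi^v$ with positions $p_a$ and $p_a+1$ exchanged, where $a=f_v(u)$.

This exchange alters only $\mathrm{Top}_{p_a}$. It affects label $i$ only if $v\equiv i-p_a$ or $v\equiv i-p_a-1\pmod K$, and at most one of these shifts is in use. So the class is $d$-sparse on $J$.

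For each $(v,u)$ and $b\in[r]$, define a binary $y^+$ with one relevant label for each $a\in[m']$. This is the label that $\pi^v$ puts in position $p_a+1$ if $c_{u,b}(a)=1$, and in position $p_a$ otherwise. Let $y^-=\mathbf 1-y^+$. The two losses always sum to $1$, which gives (W1).

Since $c_{u,b}$ sums to zero,
$$V(\pi^v,y^+)=\sum_{a=1}^{m'}(a-1)+\frac{m'}2=\tau.$$
The exchange at $a$ changes this value to $\tau+c_{u,b}(a)$. A ranking in the first case of the definition maximizes $V(\cdot,y^+)$, so it has $V\ge\tau$. A ranking in the second case minimizes it, so it has $V\le\tau$.

Consequently, the hypothesis has loss at most $1/4$ on $y^+$ if $c_{u,b}(f_v(u))=1$, and at least $3/4$ otherwise. With Property 3, this gives (W2). The witness has size $\lfloor K/2\rfloor|U|r\gtrsim dKk\ln k$. ∎

Finally, call a $J$-loss *separating* if each $\sim_J$ class is the exact set of minimizers of $\mathbb E_{y\sim\nu}\,\ell(\cdot,y)$ for some distribution $\nu$ on $\mathcal Y$. The next lemma uses standard multiclass arguments and is proved in Appendix B.

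**Lemma 4.8.** *All losses in $\mathcal L_J$ and in Table 1 are separating. If $\mathcal H$ is agnostic PAC learnable for a separating $J$-loss, then $\mathrm{VC}_J(\mathcal H)<\infty$.*

Part (a) of Theorem 4.1 follows from Lemmas 4.3 and 4.4 with (F2). Part (b) follows from Lemmas 4.5 and 4.7. Part (c) follows from (a) and Lemma 4.8.

## 5 Online Multilabel Ranking

The same quantities $\kappa$ determine the regret, with the Littlestone dimension in place of the VC dimension. Here $d,T\ge1$ are arbitrary integers.

**Theorem 5.1.** *Let $J$ be a cutoff set.*

*(a) For every $J$-loss and every $\mathcal H$ with $\mathrm{Ldim}_J(\mathcal H)\le d$,*
$$R_T\lesssim M\min\{T,\sqrt{\kappa_JdT}\}.$$

*(b) There are a loss $\ell\in\mathcal L_J$ and a class $\mathcal H$ with $\mathrm{Ldim}_J(\mathcal H)\le d$ such that, for all $T$,*
$$R_T\gtrsim M\min\{T,\sqrt{\kappa_JdT}\}.$$

*(c) For every $\ell\in\mathcal L_J$, a class $\mathcal H$ is agnostic online learnable iff $\mathrm{Ldim}_J(\mathcal H)<\infty$.*

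**Theorem 5.2.** *For each row $(\ell,J,\kappa)$ of Table 1, a class $\mathcal H$ is agnostic online learnable iff $\mathrm{Ldim}_J(\mathcal H)<\infty$. Moreover,*
$$\sup_{(\mathcal X,\mathcal H):\,\mathrm{Ldim}_J(\mathcal H)\le d}R_T\asymp M\min\{T,\sqrt{\kappa dT}\}.$$

Our hard classes are sparse, so they already satisfy $\mathrm{Ldim}_J\le d$. We only need online versions of Lemmas 4.3, 4.5 and 4.8. The first two adapt ideas of Ben-David et al. (2009): guessing where the Standard Optimal Algorithm (SOA) errs, and repeating an instance with random labels.

**Lemma 5.3.** *If $\mathrm{Ldim}_J(\mathcal H)\le d$, every query rule satisfies $\mathfrak R^{\rm seq}_n(F)\lesssim\sqrt{nd\sum_a\ln(2/\theta_a)}$.*

*Proof.* As before, assume that $F$ is binary and put $\eta_a=\theta_a/2$. Suppose that $F$ shatters a tree of depth $N$. Keep one copy of the SOA for each list entry. It makes at most $d$ mistakes on any realizable sequence (Littlestone, 1988).

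Walk down the tree, simulating the rule at each node. When entry $a$ is requested, guess its SOA's prediction with probability $1/(1+\eta_a)$, and guess the opposite bit otherwise. Update that SOA with the guess. Then follow the edge given by the rule's output.

Each of the $2^N$ paths is realized by some $h$. The transcript of that $h$ is guessed with probability at least (1), where $n_a$ now counts the requests for entry $a$ along the path. Hence $N\le6d\sum_a\ln(2/\theta_a)$, and (F1) applies. ∎

**Lemma 5.4.** *A witness of size $D$ implies $R_T\ge\frac M8\min\{T,\sqrt{DT}\}$.*

*Proof.* Take $M=1$, and discard triples until $D\le T$. Split the rounds into $D$ groups, each of size at least $T/(2D)$. In group $a$, present $(x_a,y_a^{\xi_t})$ with independent uniform signs $\xi_t$, and let $S_a$ be the sum of these signs.

By (2), the learner's expected loss in such a round is at least $\min_\pi s_a(\pi)$. Take $\sigma_a$ to be the sign of $S_a$. The total loss of $h_\sigma$ is at most the sum of these minima over all rounds, minus $\frac14\sum_a|S_a|$. Khintchine's inequality gives $\mathbb E|S_a|\ge\sqrt{T/(4D)}$, so the expected regret is at least $\sqrt{DT}/8$. ∎

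**Lemma 5.5.** *If $\mathcal H$ is agnostic online learnable for a separating $J$-loss, then $\mathrm{Ldim}_J(\mathcal H)<\infty$.*

The proof is in Appendix C. Part (a) of Theorem 5.1 follows from Lemmas 4.4 and 5.3, (F3), and the trivial bound $R_T\le MT$. Part (b) follows from Lemmas 4.7 and 5.4. Part (c) follows from (a) and Lemmas 4.8 and 5.5. Theorem 5.2 is proved together with Theorem 4.2 in Appendix A.

## 6 Discussion

We have determined, up to absolute constants, how the dimension of the threshold classes controls the cost of learning to rank. The rates are worst-case over classes of a given dimension, and a particular class can be easier.

Three questions remain. We have not found the rate for every positional discount, including DCG@$p$ with $K/2<p<K$. The loss attaining the term $Kk\ln k$ was built for that purpose, and we do not know a commonly used loss that attains it. Finally, we have not addressed computational efficiency.

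## A Rates of Popular Ranking Losses

We prove Theorems 4.2 and 5.2 together. In the batch case, assume $\mathrm{VC}_J(\mathcal H)\le d$ and put $\rho(F)=\sup_n\mathfrak R_n(F)/\sqrt{dn}$. In the online case, use $\mathrm{Ldim}_J$ and $\mathfrak R_n^{\rm seq}$ instead.

For each row of Table 1, we prove $\rho(\ell\circ\mathcal H)\lesssim M\sqrt\kappa$ and exhibit a $d$-sparse class with a witness of size $\gtrsim\kappa d$. The rates then follow from (F2), (F3) and Lemmas 4.5 and 5.4. Necessity follows from Lemmas 4.8 and 5.5.

If a rule reads at most $q$ bits from a list of length $m$, Lemmas 4.3 and 5.3 with weights $1/q$ give
$$\rho(F)\lesssim\sqrt{m\ln(2q)}.\tag{3}$$
We combine this with min-wise sampling (Broder, 1997): the first member of a set in a random list is uniform on that set.

**Lemma A.1.** *Let $I_1,I_2$ be intervals of positions of the form $(j,j']$, with endpoints in $J\cup\{0,K\}$ and lengths at least $s$. Let $\chi:[K]^2\times\mathcal Y\to[0,1]$. Let $F_h(x,y)$ be the mean of $\chi(i_1,i_2,y)$ over the labels $i_1,i_2$ that $h(x)$ places in $I_1,I_2$ respectively. Then $\rho(F)\lesssim\sqrt{\psi(s)}$.*

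*Proof.* Draw two independent lists of $m=\lceil K/s\rceil$ iid uniform labels. Let $i_a$ be the first label of list $a$ that is placed in $I_a$. Output $\chi(i_1,i_2,y)$ if both exist, and $0$ otherwise.

For fixed lists, this rule involves at most $4m$ threshold classes. By (3), it has $\rho\lesssim\sqrt{\psi(s)}$. Its expectation over the lists is $\gamma_1\gamma_2F_h(x,y)$, where
$$\gamma_a=1-(1-|I_a|/K)^m\ge1-1/e$$
does not depend on $h,x,y$. The claim follows by convexity. ∎

### A.1 Precision, Sum Loss and DCG

These losses have the form
$$\ell(\pi,y)=Z_y-\sum_iw_{\pi_i}G(y^i),$$
where $Z_y$ makes the minimum over $\pi$ zero. Precision has $w_j=\mathbb 1\{j\le p\}$, and the sum loss has $w_j=(p+1-j)_+$. Both use $G(z)=z$. DCG@$p$ has $w_j=\mathbb 1\{j\le p\}/\log_2(1+j)$ and $G(z)=2^z-1$. DCG is the case $p=K$.

By reversal, we may assume $p\le K/2$ for precision. Rescale so that $G(B)=1$. Subtract $w_K$ from all weights, which leaves the loss unchanged.

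The difference between the losses of two rankings is linear in $(G(y^i))_i\in[0,1]^K$, so it is largest at a vertex. At a vertex with $s$ ones, its maximum is $\sum_{j\le s}(w_j-w_{K+1-j})$. Hence
$$M=\sum_{j\le K/2}(w_j-w_{K+1-j}).\tag{4}$$

**Upper bound.** We first check that
$$w_j\lesssim(M/p)(p/j)^{1/4}\qquad(j\le p).\tag{5}$$

- For precision, $w_j=1$ and $M=p$.
- For the sum loss, $w_j\le p$. If $p\le K/2$, then $M=p(p+1)/2$. Otherwise, the $j$th term of (4) is at least $(K+1-2j)/2$, so $M\gtrsim K^2$.
- For DCG@$p$ with $p\le K/2$, we have $M\ge pw_p$ and $w_j/w_p\le1+\log_2(p/j)$.
- For DCG, put $L=\log_2(1+K)$. The shifted weights satisfy $w_j\le(1+\log_2(K/j))^2/L^2$. The $j$th term of (4) is at least $(K+1-2j)/((K+1)L^2)$, so $M\gtrsim K/L^2$.

Next, write
$$\sum_iw_{\pi_i}G(y^i)=\sum_{j\in J}(w_j-w_{j+1})\sum_{i\in\mathrm{Top}_j(\pi)}G(y^i).$$
Apply Lemma A.1 with $I_1=I_2=(0,j]$, and sum by parts using that $\psi$ is decreasing:
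$$\rho(\ell\circ\mathcal H)\lesssim\sum_{j\in J}(w_j-w_{j+1})\,j\sqrt{\psi(j)}\le\sum_{j\le p}w_j\sqrt{\psi(j)}.$$
For $j\le p$, we have $\psi(j)\le\psi(p)(p/j)\ln(ep/j)$. With (5), this gives
$$\rho(\ell\circ\mathcal H)\lesssim M\sqrt{\psi(p)}\cdot\frac1p\sum_{j\le p}(p/j)^{3/4}\sqrt{\ln(ep/j)}\lesssim M\sqrt{\psi(p)}.$$

**Lower bound.** We use $y^+\in\{0,B\}^K$ and $y^-=B\mathbf 1-y^+$. The sum of the two losses is then constant in $\pi$, so (W1) holds.

If $p\le K/2$, apply Lemma 4.6 with $m=\lfloor K/p\rfloor$, and fix $m'$ disjoint blocks of $p$ labels. Take $\mathcal X=U$. For admissible $f$, let $h_f(u)$ put block $f(u)$ in the top $p$ positions. Each label enters the top $p$ on at most $d$ instances, so the class is $d$-sparse on $[p]$.

For each $(u,b)$, let $y^+$ equal $B$ exactly on the blocks $a$ with $c_{u,b}(a)=1$. The hypothesis has loss $0$ on the vector with sign $c_{u,b}(f(u))$ and loss $M$ on the other. This gives a witness of size $|U|r\gtrsim d\psi(p)$.

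If $p>K/2$, then $\kappa\asymp1$. Take $\mathcal X=[d]$ and all maps from $\mathcal X$ to the identity ranking and its reverse. Let $y^+$ equal $B$ exactly on the labels $1,\dots,\lfloor K/2\rfloor$. By (4), the identity has losses $0$ and $M$ on $y^+$ and $y^-$, and its reverse has losses $M$ and $0$. This gives a witness of size $d$.

### A.2 Pairwise Rank Loss

Here $\ell_{\rm PL}(\pi,y)=\#\{(i,i'):\pi_i<\pi_{i'},\ y^i<y^{i'}\}$. Its maximum satisfies
$$\lfloor K^2/4\rfloor\le M\le\tbinom K2\le2\lfloor K^2/4\rfloor.$$

**Upper bound.** Split the positions recursively into two nearly equal intervals. Each pair of positions is separated by exactly one split. Apply Lemma A.1 with $\chi=\mathbb 1\{y^{i_1}<y^{i_2}\}$. The pairs separated by splitting an interval of length $s\ge2$ contribute
$$\rho\lesssim s^2\sqrt{\psi(\lfloor s/2\rfloor)}\lesssim K^{3/4}s^{5/4}.$$
At depth $t$, at most $2^t$ intervals are split, and each has length at most $2K/2^t$. Thus $\rho(\ell_{\rm PL}\circ\mathcal H)\lesssim K^2\sum_t2^{-t/4}\lesssim M$.

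**Lower bound.** Use the last construction of Section A.1. The two losses always sum to $\lfloor K^2/4\rfloor\ge M/2$. The identity has zero loss on $y^+$, and its reverse has zero loss on $y^-$.

### A.3 AUC

From now on, $y$ is binary and $s=\sum_iy^i$. The AUC loss is $\ell_{\rm PL}/(s(K-s))$, and it is $0$ if $s\in\{0,K\}$. Thus $M=1$.

**Upper bound.** We have
$$\ell_{\rm PL}(\pi,y)=\sum_iy^i\pi_i-\frac{s(s+1)}2,\qquad\pi_i=K-\sum_{j<K}\mathbb 1\{\pi_i\le j\}.$$
So for $0<s<K$, up to a term independent of $h$, the loss is
$$\pm\frac1{\max\{s,K-s\}}\sum_{j<K}\mathbb E_i\,h_i^j(x).$$
Here $i$ is uniform on the smaller of the support of $y$ and its complement, and the sign depends only on $y$.

Generate $i$ as the first member of that set in a random ordering of $[K]$. For a fixed ordering and fixed $j$, the term has absolute value at most $2/K$ and reads one bit from a list of length $K$. By (3) and convexity, $\rho(\ell\circ\mathcal H)\lesssim\sqrt K$.

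**Lower bound.** Take $\mathcal X=[\lfloor K/2\rfloor]\times[d]$. On each $(a,u)$, a hypothesis puts the labels $2a-1$ and $2a$ first and last, in an order of its choice. The other labels have fixed positions. This class is $d$-sparse on $[K-1]$.

Use $y^+=e_{2a-1}$ and $y^-=\mathbf 1-y^+$. The two losses always sum to $1$, and the two orders give loss $0$ and $1$ on $y^+$. This gives a witness of size $d\lfloor K/2\rfloor$.

### A.4 Average Precision

The loss is $1-\frac1s\sum_{i:y^i=1}N_{\pi_i}(\pi,y)/\pi_i$, and it is $0$ if $s=0$. Thus $1/2\le M\le1$.

**Upper bound.** The sum in the definition equals the sum of $1/\max\{\pi_i,\pi_{i'}\}$ over unordered pairs of relevant labels, with repetition allowed. For $t\in[K]$,
$$\frac1t=\frac1K+\sum_{j<K}\frac{\mathbb 1\{t\le j\}}{j(j+1)}.\tag{6}$$
So, up to sign and a term independent of $h$, the loss is
$$\sum_{j<K}\ \sum_{0\le t\le\log_2K}F_{j,t},\qquad F_{j,t}=\frac{N_j(N_j+1)}{2sj(j+1)}\,\mathbb 1\{2^t\le s<2^{t+1}\},$$
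where $N_j=N_j(h(x),y)$. We bound $\rho(F_{j,t})$ in two ways.

First, $F_{j,t}\le2^{-t}$, and it is computed by reading fewer than $2^{t+1}$ of the $K$ bits $h_i^j(x)$. By (3),
$$\rho(F_{j,t})\lesssim2^{-t}\sqrt{K(t+1)}.\tag{7}$$

Second, draw two independent lists of $\lceil K/2^t\rceil$ iid uniform labels. When $2^t\le s<2^{t+1}$, each list contains a relevant label with probability $\gamma\ge1-1/e$, which depends on the input only through $s$. Let $i_1,i_2$ be the first relevant labels of the two lists, and output
$$\frac{h_{i_1}^j(x)\,\big(s\,h_{i_2}^j(x)+1\big)}{2\gamma^2j(j+1)}.$$
Output $0$ if either label is missing or $s$ is out of range. The expectation is $F_{j,t}$, the output is $\lesssim2^t/j^2$, and at most two bits are read. By (3) and convexity,
$$\rho(F_{j,t})\lesssim2^{t/2}j^{-2}\sqrt K.\tag{8}$$

The geometric mean of (7) and (8), with weights $2/5$ and $3/5$, gives
$$\rho(F_{j,t})\lesssim\sqrt K\,j^{-6/5}\,2^{-t/10}(t+1)^{1/5}.$$
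Summing over $j$ and $t$ yields $\rho(\ell\circ\mathcal H)\lesssim\sqrt K$.

**Lower bound.** Use the class of Section A.3, but put the two labels in the first two positions. Let $y^+=e_{2a-1}$ and $y^-=e_{2a}$. The loss on $e_i$ is $1-1/\pi_i$, so the two losses sum to at least $1/2$ for every ranking. Each hypothesis attains this, with losses $0$ and $1/2$ in the order it chooses. This gives a witness of size $d\lfloor K/2\rfloor$.

### A.5 Reciprocal Rank

The loss is $1-1/\min\{\pi_i:y^i=1\}$, and it is $0$ if $s=0$. Again $1/2\le M\le1$.

**Upper bound.** By (6), up to sign and a term independent of $h$, the loss is
$$\sum_{j<K}\frac{\mathbb 1\{N_j\ge1\}}{j(j+1)}.$$
Each indicator is a function of $K$ bits, so (3) gives $\rho(\ell\circ\mathcal H)\lesssim\sqrt{K\ln K}$.

**Lower bound.** For $K<6$, use the witness of Section A.4, since the two losses agree on every $e_i$.

For $K\ge6$, apply Lemma 4.6 with $m=\lfloor K/3\rfloor$. Choose disjoint ordered pairs of labels: $m'$ *code pairs* and $m'/2$ *spare pairs*. Take $\mathcal X=U$, and assign a spare pair to each instance so that each spare pair is used $d$ times. Fix a ranking $\pi^u$ that has the spare pair of $u$ in its first two positions.

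For admissible $f$, obtain $h_f(u)$ from $\pi^u$ by exchanging that spare pair with code pair $f(u)$, whose first label goes to position $1$. Each label moves on at most $d$ instances, so the class is $d$-sparse on $[K-1]$.

For each $(u,b)$, let $y^+$ mark the first label of code pair $a$ if $c_{u,b}(a)=1$, and its second label otherwise. It marks no other labels. Let $y^-=\mathbf 1-y^+$. The supports are disjoint, so the two losses sum to at least $1/2$ for every ranking. The hypothesis has loss $0$ on the vector with sign $c_{u,b}(f(u))$ and loss $1/2$ on the other. This gives a witness of size $|U|r\gtrsim dK\ln K$, and completes the proofs of Theorems 4.2 and 5.2. ∎

## B Proofs for Batch Multilabel Ranking

*Proof (of Lemma 4.8).* Let $\ell\in\mathcal L_J$ and fix $\pi$. As in Raman et al. (2023a), take $\nu$ uniform on the indicators of $\mathrm{Top}_j(\pi)$, $j\in J$. By the description of the zero set, $\pi'$ has zero expected loss iff $\pi'\sim_J\pi$. So $\ell$ is separating.

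Every row of Table 1 except reciprocal rank lies in $\mathcal L_J$ (Raman et al., 2023a, Appendix A). For reciprocal rank, give $e_i$ probability proportional to $1/\pi_i$. The rearrangement inequality makes $\pi$ the unique minimizer.

Now let $\ell$ be separating, and fix a distribution $\nu_C$ for each $\sim_J$ class $C$. Let $\alpha>0$ be the least excess loss under $\nu_C$ of a ranking outside $C$, over all $C$. Let $\bar{\mathcal H}$ be the multiclass class obtained by replacing each $h(x)$ with its $\sim_J$ class.

If $\bar{\mathcal H}$ has finite Natarajan dimension, it has polynomially many restrictions to $n$ points (Natarajan, 1989). In that case $\mathrm{VC}_J(\mathcal H)<\infty$.

Otherwise, for any sample size $n$, take $2n$ Natarajan-shattered points and let $h$ realize a uniformly random pattern on them. Draw $x$ uniformly from these points, and draw $y\sim\nu_C$, where $C$ is the class of $h(x)$. Then $h$ is Bayes optimal.

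A test point is unseen with probability at least $1/2$, and on such a point the learner misses the class with probability at least $1/2$. The expected excess risk is therefore at least $\alpha/4$. This rules out any guarantee with $\epsilon+\delta M<\alpha/4$. ∎

## C Proofs for Online Multilabel Ranking

*Proof (of Lemma 5.5).* Keep the notation of Appendix B. Suppose first that $\bar{\mathcal H}$ has multiclass Littlestone dimension $L<\infty$. The multiclass SOA then makes at most $L$ mistakes (Daniely et al., 2015).

In a depth-$n$ tree shattered by $\mathcal H_i^j$ with $j\in J$, each path is realized by some $h$. The path is determined by the rounds in which the SOA errs on $h$, together with the correct classes in those rounds. Thus $2^n\le(1+nK!)^L$, which bounds $n$. So $\mathrm{Ldim}_J(\mathcal H)<\infty$.

Otherwise, for any $T$, follow a uniformly random path in a depth-$T$ tree shattered by $\bar{\mathcal H}$. Draw $y_t\sim\nu_C$, where $C$ labels the edge taken in round $t$. The learner misses $C$ with probability at least $1/2$ in each round. Its expected regret against the hypothesis realizing the path is at least $\alpha T/2$. ∎

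*Proof (of (F3)).* This is the relaxation argument of Rakhlin et al. (2012). Write $\ell_h(x,y)=\ell(h(x),y)$, and let
$$\Phi_t=\sup_{z}\mathbb E_\xi\sup_h\Big[2\sum_{s>t}\xi_s\ell_h(z_s)-\sum_{s\le t}\ell_h(x_s,y_s)\Big],$$
where $z_s$ may depend on $\xi_{t+1},\dots,\xi_{s-1}$. Given $x_t$, regard $\Phi_t$ as a function of $y_t$.

Since $\mathcal S_K$ and $\mathcal Y$ are finite, von Neumann's theorem gives distributions $q$ on $\mathcal S_K$ and $\nu$ on $\mathcal Y$ with
$$\max_y\big[\mathbb E_{\pi\sim q}\ell(\pi,y)+\Phi_t(y)\big]=\min_\pi\mathbb E_{y'\sim\nu}\ell(\pi,y')+\mathbb E_{y\sim\nu}\Phi_t(y).$$
Let $A_h=2\sum_{s>t}\xi_s\ell_h(z_s)-\sum_{s<t}\ell_h(x_s,y_s)$. The minimum on the right is at most $\mathbb E_{y'}\ell_h(x_t,y')$ for every $h$. By Jensen's inequality, the right side is at most
$$\mathbb E_{y,y'}\sup_z\mathbb E_\xi\sup_h\big[A_h+\ell_h(x_t,y')-\ell_h(x_t,y)\big].$$
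Exchange $y$ and $y'$ according to a random sign $\xi_t$, and split the supremum by convexity. This bounds the last display by
$$\mathbb E_{y,\xi_t}\sup_z\mathbb E_\xi\sup_h\big[A_h+2\xi_t\ell_h(x_t,y)\big]\le\Phi_{t-1}.$$
So predicting from $q$ costs at most $\Phi_{t-1}-\Phi_t$ in expectation. Summing over $t$ proves the claim, because $\Phi_0=2\mathfrak R_T^{\rm seq}(\ell\circ\mathcal H)$ and $\Phi_T=-\inf_h\sum_t\ell_h(x_t,y_t)$. ∎
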